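\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\one}{\mathds{1}}
\newcommand{\F}{\mathcal{F}_T}

\begin{document}
\title{A short proof of sampled-data output feedback stabilization for heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Liu and Wang proved that an unstable Dirichlet heat equation with a bounded potential, on a bounded $C^2$ domain, can be stabilized at any rate and for any sampling period by a static feedback law. The law reads one sample per period on an open subset and acts on another open subset. They also bounded its norm from above and from below. We give a short proof of both results, for their law and for a variant in closed form. The proof factorizes the map over one period, so that a single inequality handles both the observation error and the control error. The lower bound is read off from one matrix entry of this map. Apart from elementary Hilbert space theory, we use only the spectral inequality and Weyl's bound, which the original proof also uses. No observability inequality for the evolution and no dual variational problem is needed. The argument also sharpens the upper bound and gives, for a fixed decay rate, the exact order of the norm as the sampling period tends to infinity.
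\end{abstract}

\section{Introduction}

The system under study is the following. Take a bounded domain $\Omega\subset\mathbb{R}^d$, $d\ge1$, of class $C^2$, a real potential $V\in L^\infty(\Omega)$, and two nonempty open sets $\omega,\omega_1\subset\Omega$. Put $A=\Delta-V$ on $H^2(\Omega)\cap H^1_0(\Omega)$. For an open set $O\subset\Omega$, let $\one_O:L^2(O)\to L^2(\Omega)$ be extension by zero, so that $\one_O^*$ is restriction to $O$. The state obeys
\begin{equation}\label{eq}
y'(t)-Ay(t)=\one_\omega u(t),\quad t>0,\qquad y(0)\in L^2(\Omega),
\end{equation}
and the output is $\one_{\omega_1}^*y$. Throughout, the least eigenvalue of $-A$ is assumed negative.

\subsection{Notations}

All spaces are real. Norms and inner products of $L^2$ spaces, as well as operator norms, carry no subscript. The eigenvalues of $-A$ are
$\lambda_1\le\dots\le\lambda_m\le0<\lambda_{m+1}\le\cdots$, with an orthonormal basis of eigenfunctions $\{\xi_j\}$. We set
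\[
\gamma_0=\|V\|_{L^\infty(\Omega)},\qquad n(\lambda)=\#\{j:\lambda_j<\lambda\},\qquad X_k=\operatorname{span}\{\xi_1,\dots,\xi_k\},
\]
and $P_k$ is the orthogonal projection onto $X_k$. Thus $-\gamma_0\le\lambda_1<0$ and
\begin{equation}\label{semigroup}
\|e^{tA}\|\le e^{\gamma_0t},\qquad \|e^{tA}(I-P_k)\|=e^{-\lambda_{k+1}t},\qquad t\ge0.
\end{equation}
The positive constants $C,C_1,C_2$ depend only on $\gamma_0,\Omega,\omega,\omega_1,d$. The value of $C$ may change from line to line.

\subsection{Aims, previous works and motivations}

\noindent{\bf Aims.} For $T>0$ and a bounded linear operator $\F:L^2(\omega_1)\to L^2(\omega)$, close the loop in \eqref{eq} by
\begin{equation}\label{loop}
u(t)=\begin{cases}
\F\,\one_{\omega_1}^*y\big((2i+\frac34)T\big),& t\in[(2i+1)T,(2i+\frac32)T),\ i=0,1,\dots,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Lin, Liu and Wang \cite[Theorems 4.1 and 4.2]{LLW} constructed a law $\F$ which gives any prescribed decay rate, and they estimated $\|\F\|$ in terms of $T$. Our aim is a short proof of these two theorems.

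\medskip
\noindent{\bf Some previous works.} The closest predecessor of \cite{LLW} is the paper of Phung, Wang and Xu \cite{PWX}, where an output feedback law for impulse controls is assembled from minimal norm controls. Sampled-data stabilization of parabolic equations with small sampling periods is treated, for instance, in \cite{KK,SF}. Liu, Wang and Yu \cite{LWY} characterized stabilizability by sampled state feedback through weak observability inequalities. For state feedback in continuous time, Xiang \cite{X} obtained the decay rate $\gamma$ at a cost $Ce^{C\sqrt\gamma}$ directly from the spectral inequality; see also \cite{XXZ}. These works concern other closed loops, and we know of no proof of the two theorems other than the one in \cite{LLW}.

\medskip
\noindent{\bf Motivations.} The proof in \cite{LLW} is long. It establishes a new observability inequality for time averages and converts it into controllability by duality. It then derives two-sided estimates on minimal norm controls from Euler--Lagrange equations, and estimates the observation error and the control error separately. The lower bound on $\|\F\|$ comes from a further optimal control problem, with different computations for small and for large $T$. It is natural to ask which of these steps the result requires.

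\subsection{Main results}

The exact statements are Theorems \ref{decay} and \ref{cost}. In brief, let $T>0$ and $\gamma>0$, and let $\F$ be either the law of \cite{LLW} or the closed-form law \eqref{closed}.

(i) Every solution of \eqref{eq}, \eqref{loop} satisfies
\begin{equation}\label{main1}
\|y(t)\|\le\Big(1+\frac T2\|\F\|\Big)e^{2(\gamma_0+\gamma)T}e^{-\gamma t}\|y(0)\|,\qquad t\ge0 .
\end{equation}

(ii) The norm of the law satisfies
\begin{equation}\label{main2}
\tfrac15\beta(T)\le\|\F\|\le e^{C(1+\frac1T+\sqrt\gamma)}\beta(T),
\end{equation}
where
\begin{equation}\label{beta}
\beta(T)=\Big(\int_{T/4}^{3T/4}e^{\lambda_1t}\,dt\Big)^{-1}=\frac{|\lambda_1|\,e^{|\lambda_1|T/4}}{1-e^{-|\lambda_1|T/2}} .
\end{equation}

We add three comments.
\begin{itemize}
\item These estimates imply those of \cite{LLW}. There the prefactor in \eqref{main1} has $e^{(2\gamma_0+3\gamma)T}$, and the bounds on the norm are \eqref{old} below. For fixed $\gamma$, \eqref{main2} shows in addition that $\|\F\|$ has exactly the order $e^{|\lambda_1|T/4}$ as $T\to+\infty$.

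\item Three observations shorten the proof. First, an explicit control cancels the low modes exactly, and comparison with it gives both the existence and the size of the minimal norm controls. Second, the map over one period has the factorized form \eqref{factor}, and the inequality \eqref{spill} estimates both factors. Third, testing this map on $\xi_1$ gives the lower bound for all $T$ at once.

\item The form of the law and the reduction to a contraction over one period come from \cite{PWX,LLW}. Balancing the constant of the spectral inequality against the decay of high modes is the idea of Lebeau and Robbiano \cite{LR}. Using that inequality to control the Gram matrix of the restricted eigenfunctions is also a known device; see \cite[Lemma 3.2]{LLW} and \cite[Lemma 2.6]{X}. No result of \cite{LLW} is used in our proofs.
\end{itemize}

\subsection{Plan of this paper}

Section 2 cancels the low modes and bounds the effect on the high ones. Section 3 deduces what we need about minimal norm controls. Section 4 defines the law and proves the two theorems.

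\section{Partial null controllability with a cost}

We quote the spectral inequality of Lebeau--Robbiano type in the form given in \cite[Theorem 2.1(ii)]{PWX}, which covers bounded $C^2$ domains and bounded potentials. \emph{There is $c=c(\Omega,\omega,\omega_1)>0$ such that, for $O\in\{\omega,\omega_1\}$ and all $\Lambda\ge0$,}
\begin{equation}\label{spectral}
\|\varphi\|\le K(\Lambda)\|\one_O^*\varphi\|\quad\text{for }\varphi\in X_{n(\Lambda)},\qquad
K(\Lambda):=e^{c(1+\gamma_0^{2/3}+\sqrt\Lambda)} .
\end{equation}
The constant $c$ is called $\tilde C_1$ in \cite{LLW}, where it enters the definition of the law.

Fix $T>0$ and $\Lambda\ge0$, and write $M=n(\Lambda)$ and $K=K(\Lambda)$. Define
\[
B_1=\int_0^{T/2}e^{tA}\one_\omega\,dt,\qquad B_2=e^{TA/4}\one_{\omega_1}.
\]
A solution starting from $\zeta$ reaches $e^{TA/2}\zeta+B_1g$ at time $T/2$ under a constant control $g$ on $\omega$. It reaches $e^{TA/2}\zeta+B_2g$ under an impulse $g$ on $\omega_1$ at time $T/4$. Both operators have the form
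\[
B=W\one_O,\qquad W\xi_j=w_j\xi_j,\qquad w_1\ge w_2\ge\dots>0,
\]
with $w_j=\int_0^{T/2}e^{-\lambda_jt}dt$ and $w_j=e^{-\lambda_jT/4}$ respectively. In this section and the next, $B$ is either of them and $Y=\one_O^*X_M$.

\begin{lemma}\label{null}
(i) For every $g\in Y$,
\begin{equation}\label{spill}
\|(I-P_M)Bg\|\le K\|P_MBg\| .
\end{equation}
(ii) For $1\le j\le M$ there is $g_j^0\in Y$ with
\[
P_M(e^{TA/2}\xi_j+Bg_j^0)=0,\qquad \|g_j^0\|\le Ke^{-\lambda_jT/2}/w_j .
\]
\end{lemma}

\begin{proof}
Let $g=\one_O^*\varphi$ with $\varphi\in X_M$. By \eqref{spectral},
$\|g\|^2=\langle P_M\one_Og,\varphi\rangle\le K\|P_M\one_Og\|\,\|g\|$. Hence
\begin{equation}\label{inverse}
\|g\|\le K\|P_M\one_Og\|,\qquad g\in Y .
\end{equation}
Since the $w_j$ are nonincreasing,
\[
\|(I-P_M)Bg\|\le w_M\|g\|\le Kw_M\|P_M\one_Og\|\le K\|P_MBg\|,
\]
which is (i). Next, $\dim Y=M$ by \eqref{spectral}, so \eqref{inverse} shows that $P_M\one_O:Y\to X_M$ is bijective. Let $\sigma_j^O\in Y$ be the preimage of $\xi_j$. Then $\|\sigma_j^O\|\le K$, and
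$g_j^0=-e^{-\lambda_jT/2}w_j^{-1}\sigma_j^O$ satisfies (ii).
\end{proof}

\section{Controls of minimal norm}

For $\varepsilon\ge0$ and $1\le j\le M$, consider the problem
\begin{equation}\label{min}
\min\big\{\|g\|:\ g\in L^2(O),\ \|P_M(e^{TA/2}\xi_j+Bg)\|\le\varepsilon\big\}.
\end{equation}

\begin{lemma}\label{minimal}
Problem \eqref{min} has a unique solution $g_j$. It lies in $Y$, and $\|g_j\|\le Ke^{-\lambda_jT/2}/w_j$.
\end{lemma}

\begin{proof}
The admissible set is closed and convex, and it contains $g_j^0$. So it has a unique element $g_j$ of least norm, and $\|g_j\|\le\|g_j^0\|$. The operator $P_MB=WP_M\one_O$ vanishes on $Y^\perp$. Hence the orthogonal projection of $g_j$ onto $Y$ is admissible, and by minimality it equals $g_j$.
\end{proof}

\begin{remark}\label{formulas}
The following formulas for $g_j$ are not needed in the proofs.

(i) If $\varepsilon=0$, then $g_j=g_j^0$, because $P_MB$ is injective on $Y$. Moreover $\sigma_j^O=\sum_{i\le M}(\Gamma^{-1})_{ij}\one_O^*\xi_i$, where $\Gamma=(\int_O\xi_i\xi_l\,dx)_{i,l\le M}$.

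(ii) The standard dual formula used in \cite{PWX,LLW} is quickly recovered. By \eqref{spectral}, the functional
$\frac12\|B^*\Phi\|^2+\langle e^{TA/2}\xi_j,\Phi\rangle+\varepsilon\|\Phi\|$
is strictly convex and coercive on $X_M$. At its minimizer $\Phi$, the vector $z=P_M(e^{TA/2}\xi_j+BB^*\Phi)$ satisfies $\|z\|\le\varepsilon$ and $\langle z,\Phi\rangle=-\varepsilon\|\Phi\|$. So $B^*\Phi$ is admissible, and every admissible $g$ satisfies
\[
\langle g-B^*\Phi,B^*\Phi\rangle=\langle P_M(e^{TA/2}\xi_j+Bg)-z,\Phi\rangle\ge0 .
\]
Therefore $g_j=B^*\Phi$.
\end{remark}

\section{Stabilization by sampled output feedback}

\subsection{The feedback law and the decay estimate}

Fix $T>0$ and $\gamma>0$, and put $\eta=\frac19e^{-(2\gamma+\frac32\gamma_0)T}$. For $0<a<1$, let
\begin{equation}\label{cutoff}
\Lambda_a=\frac1{T^2}\Big(c+\sqrt{c^2+2T\big[c(1+\gamma_0^{2/3})+\ln(1/a)\big]}\,\Big)^2 .
\end{equation}
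Solving a quadratic inequality in $\sqrt\Lambda$ shows that $K(\Lambda)e^{-\Lambda T/2}\le a$ whenever $\Lambda\ge\Lambda_a$. We allow two choices of parameters, each with $M=n(\Lambda)$ and $K=K(\Lambda)$.
\begin{itemize}
\item[(A)] With $\hat c_p=\max\{0,\lambda_{m+1}-3\gamma_0\}$,
\[
N=n\Big(2\gamma+\frac{\ln9}T\Big),\qquad \Lambda=\Lambda_{\eta/\sqrt N}+\hat c_p,\qquad \varepsilon=\frac{\eta\,e^{-\hat c_pT}}{\sqrt N}.
\]
\item[(B)] $\Lambda=\Lambda_\eta$, $\ N=M$, $\ \varepsilon=0$.
\end{itemize}
In both cases $e^{-\Lambda T/2}\le Ke^{-\Lambda T/2}\le\eta$, and so $\Lambda>2\gamma+(\ln 9)/T$. Hence
\begin{equation}\label{param}
1\le N\le M,\quad \lambda_{N+1}\ge2\gamma+\frac{\ln9}T,\quad \sqrt N\varepsilon\le\eta,\quad Ke^{-\Lambda T/2}\le\eta .
\end{equation}
Let $f_j$ and $h_j$ solve \eqref{min} for $B=B_1$ and $B=B_2$ respectively, and define
\begin{equation}\label{law}
\F v=-\sum_{j=1}^N\langle v,h_j\rangle f_j,\qquad v\in L^2(\omega_1).
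\end{equation}
Choice (A) gives exactly the law of \cite[Section 4.1]{LLW}, where $\Lambda$ and $\varepsilon$ are called $C(\gamma,T)$ and $\varepsilon_0$. By Remark \ref{formulas}(i), choice (B) gives
\begin{equation}\label{closed}
\F v=-\sum_{j=1}^M\Big(\int_{T/4}^{3T/4}e^{\lambda_jt}\,dt\Big)^{-1}\langle v,\sigma_j^{\omega_1}\rangle\,\sigma_j^{\omega}.
\end{equation}

The sample at time $3T/4$ is $B_2^*e^{TA/2}y(0)$, and it is taken before the control acts. So Duhamel's formula defines the solution of \eqref{eq}, \eqref{loop} period by period. It gives $y(2iT)=\Pi^iy(0)$, where
\begin{equation}\label{period}
\Pi=e^{2TA}+e^{TA/2}B_1\F B_2^*e^{TA/2}.
\end{equation}

\begin{theorem}\label{decay}
Let $T,\gamma>0$, and let $\F$ be the law \eqref{law} with choice (A) or (B). Then $\|\Pi\|\le\frac45e^{-2\gamma T}$, and every solution of \eqref{eq}, \eqref{loop} satisfies \eqref{main1}.
\end{theorem}

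\begin{proof}
\emph{Step 1. We factorize $\Pi$.} For $\zeta\in L^2(\Omega)$, let
\[
G_1\zeta=\sum_{j\le N}\langle\zeta,\xi_j\rangle f_j,\qquad G_2\zeta=\sum_{j\le N}\langle\zeta,\xi_j\rangle h_j,
\]
so that $\F=-G_1G_2^*$. For $k=1,2$, put
\[
Z_k=e^{TA/2}P_N+B_kG_k,\qquad E_k=e^{TA/2}Z_k,\qquad D=e^{TA}P_N .
\]
Then $e^{TA/2}B_kG_k=E_k-D$, and \eqref{period} becomes
\begin{equation}\label{factor}
\begin{aligned}
\Pi&=e^{2TA}-(D-E_1)(D-E_2)^*\\
&=e^{2TA}(I-P_N)+E_1D+DE_2^*-E_1E_2^* .
\end{aligned}
\end{equation}

\emph{Step 2. We estimate $E_k$.} The constraint in \eqref{min} says that $\|P_MZ_k\xi_j\|\le\varepsilon$ for $j\le N$, while $Z_k\xi_j=0$ for $j>N$. By the Cauchy--Schwarz inequality, $\|P_MZ_k\|\le\sqrt N\varepsilon\le\eta$. By Lemma \ref{minimal}, \eqref{spill} applies to every vector in the range of $G_k$. Since $N\le M$,
\[
\|(I-P_M)Z_k\|\le K\|P_MB_kG_k\|=K\|P_MZ_k-e^{TA/2}P_N\|\le2Ke^{\gamma_0T/2}.
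\]
Now \eqref{semigroup}, \eqref{param} and $\lambda_{M+1}\ge\Lambda$ give
\[
\|E_k\|\le e^{\gamma_0T/2}\eta+2Ke^{-\Lambda T/2}e^{\gamma_0T/2}\le3\eta\,e^{\gamma_0T/2}=\tfrac13e^{-(2\gamma+\gamma_0)T}.
\]

\emph{Step 3. We conclude.} By \eqref{semigroup} and \eqref{param}, $\|D\|\le e^{\gamma_0T}$ and $\|e^{2TA}(I-P_N)\|\le\frac1{81}e^{-2\gamma T}$. So \eqref{factor} yields
\[
\|\Pi\|\le\Big(\frac1{81}+\frac13+\frac13+\frac19\Big)e^{-2\gamma T}\le\frac45e^{-2\gamma T}.
\]
For $t\in[2iT,(2i+2)T)$, Duhamel's formula gives
\[
\|y(t)\|\le\Big(e^{2\gamma_0T}+\frac T2e^{\gamma_0T}\|\F\|e^{3\gamma_0T/4}\Big)\|y(2iT)\| .
\]
As $\|y(2iT)\|\le e^{-2i\gamma T}\|y(0)\|\le e^{2\gamma T}e^{-\gamma t}\|y(0)\|$, this proves \eqref{main1}.
\end{proof}

\subsection{Bounds on the feedback law}

\begin{theorem}\label{cost}
Let $T,\gamma>0$, and let $\F$ be the law \eqref{law} with choice (A) or (B). Then \eqref{main2} holds. In particular,
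\begin{equation}\label{old}
\alpha(T)\le\|\F\|\le e^{C_1(1+\frac1T)+\frac{\gamma_0T}4}e^{C_2(1+\frac1T)\gamma},
\end{equation}
where $\alpha=\beta/5$ is positive and satisfies
\[
\alpha(T)\sim\frac2{5T}\ \text{ as }T\to0,\qquad \alpha(T)\sim\frac{|\lambda_1|}5e^{-\lambda_1T/4}\ \text{ as }T\to+\infty .
\]
\end{theorem}

\begin{proof}
\emph{Step 1. We prove the lower bound.} By \eqref{period} and \eqref{beta},
\[
e^{2\lambda_1T}\langle\Pi\xi_1,\xi_1\rangle=1+\beta(T)^{-1}\langle\F\one_{\omega_1}^*\xi_1,\one_\omega^*\xi_1\rangle\ge1-\frac{\|\F\|}{\beta(T)} .
\]
The left side is at most $4/5$, by Theorem \ref{decay} and $\lambda_1<0$. Hence $\|\F\|\ge\beta(T)/5$.

\emph{Step 2. We prove the upper bound.} By Lemma \ref{minimal},
\[
\|f_j\|\,\|h_j\|\le\frac{K^2e^{-\lambda_jT}}{e^{-\lambda_jT/4}\int_0^{T/2}e^{-\lambda_jt}dt}
=\frac{K^2}{\int_{T/4}^{3T/4}e^{\lambda_jt}dt}\le K^2\beta(T),
\]
so $\|\F\|\le MK^2\beta(T)$. It remains to show that $MK^2\le e^{CL}$, where $L=1+\frac1T+\sqrt\gamma$.

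Let $\nu_j$ be the Dirichlet eigenvalues of $-\Delta$ in $\Omega$. By the min-max principle, $|\lambda_j-\nu_j|\le\gamma_0$. If $\nu_l$ is the first of them above $\gamma_0$, then $\lambda_l>0$, and so $\hat c_p\le\lambda_{m+1}\le\nu_l+\gamma_0\le C$. Weyl's bound $\#\{j:\nu_j<s\}\le Cs^{d/2}$, $s>0$, gives
\begin{equation}\label{weyl}
\ln n(\lambda)\le C(1+\sqrt\lambda),\qquad\lambda\ge0 .
\end{equation}
In particular $\ln N\le CL$ in case (A). Thus $T^{-1}\ln(1/a)\le CL^2$, both for $a=\eta/\sqrt N$ in case (A) and for $a=\eta$ in case (B). By \eqref{cutoff}, $\Lambda\le CL^2$. Then \eqref{weyl} and the definition of $K$ give $MK^2\le e^{C(1+\sqrt\Lambda)}\le e^{CL}$. This proves \eqref{main2}.

\emph{Step 3. We deduce \eqref{old}.} The asymptotics of $\alpha$ are read off from \eqref{beta}. Since $x/(1-e^{-x})\le1+x$ for $x>0$,
\[
\beta(T)\le\Big(\gamma_0+\frac2T\Big)e^{\gamma_0T/4}\le e^{\gamma_0+\frac2T+\frac{\gamma_0T}4}.
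\]
Inserting this and $\sqrt\gamma\le1+\gamma$ into \eqref{main2} gives the upper bound in \eqref{old}.
\end{proof}

\end{document}
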